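\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{; }{a}{,}{,}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem*{Hypothesis}{Hypothesis}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}

\begin{document}

\title[Extraction on Networks by Supporting Prices]{Centralized and Competitive Extraction on Networks: A Short Proof by Supporting Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the closed-form solutions of De Feo, Fabbri, Faggian and Freni for a resource that moves on a network and grows by a logistic, power or log-type law of its total mass, each paired with its own isoelastic utility. The discount rate is positive. One scalar inequality shows that the planner's linear rule is the unique optimum whenever it is admissible. It also shows that the symmetric linear profile is a Markov perfect equilibrium when its coefficient is positive and at most every migration rate into a harvested node. The argument treats the three laws together, and needs neither the Hamilton--Jacobi--Bellman (HJB) equation nor long-run estimates on competing paths. Where the planner's rule is admissible, uniqueness for the HJB equation follows among solutions that satisfy transversality conditions and have an admissible feedback. The last proviso is missing from the original statement for the power law, and we show that it cannot be omitted.
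\end{abstract}

\maketitle

\section{Introduction}

When a renewable resource moves between sites, a harvest in one place reduces the later harvests everywhere. This spatial externality has been studied both for a single manager \citep{SW05} and for competing owners \citep{KC11}. On general networks with linear growth, explicit Markovian equilibria were found by \citet{FFF24}. For a single stock, linear strategies are also compatible with certain pairings of nonlinear growth and utility \citep{PY89,GL07}.

\citet{DFFF25}, henceforth DFFF, join these two lines of work.\footnote{All numbering, comparisons and corrections below refer to the arXiv text. We have not examined the proofs of the journal version \citep{DFFF26}.} For three growth laws they solve the planner's problem on a network (their Theorem 1) and construct a symmetric equilibrium (their Theorem 2). They proceed by dynamic programming: a candidate value function is fitted to the HJB equation in each case, and two verification theorems are proved. The hard step arises because, for two of the laws, the candidate tends to $-\infty$ as the stock vanishes. One must then show that no path of finite payoff approaches extinction too quickly. DFFF do this by cutting time into unit intervals, applying Jensen's inequality twice and Gronwall's lemma once, and summing a series.

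Here we prove both theorems without this step. Let $\mu(t)$ be the total mass when each agent extracts $\theta\mu(t)$, and price the resource at $p(t)=e^{-\rho t}u'(\theta\mu(t))$. Suppose that a set $S$ of agents deviates, and call the resulting mass $m(t)$. For the right $\theta$, the tangent lines to the growth and utility functions give
\[
e^{-\rho t}\sum_{i\in S}\big(u(c_i)-u(\theta\mu)\big)\le\frac{d}{dt}\big[p\,(\mu-m)\big].
\]
Since $m\ge0$, the gain up to time $T$ is at most $p(T)\mu(T)$. This bound does not depend on the deviation, and it tends to zero. Taking $S$ to be all agents solves the planner's problem, and taking a single agent solves the game. The HJB equation and the estimate of DFFF on competing paths then follow in a few lines.

The supporting-price method is classical. It goes back to \citet{Mal53}, and in optimal control it is the sufficiency argument of \citet{Man66} (see \citealp{SS77} for infinite horizons). Our contribution is to apply it to the total mass, with the number of deviating agents as a parameter. The formulas to be proved, the linearizing change of variable, and the splitting of the stock into mass and shares are taken from DFFF. Everything we use is proved below.

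A few points in the original statements need correction. The discount rate must be positive (Remark \ref{rem:par}), the uniqueness claim for the HJB equation is false without an admissibility proviso (Remark \ref{rem:hjb}), and the statement on the game has two misprints (Remark \ref{rem:game}).

Section \ref{sec:model} sets out the model and the basic inequality. Sections \ref{sec:planner} and \ref{sec:game} deal with the planner and the game, and Section \ref{sec:concl} concludes. The complete proof of the two theorems is in Appendices \ref{app:lemmas} and \ref{app:thms}. Appendix \ref{app:other} only concerns the scope of the statements.

\section{The Model}\label{sec:model}

\subsubsection*{State and control variables}
The nodes are $N=\{1,\dots,n\}$, and one agent works at each node of a set $F\subseteq N$ with $f\ge1$ elements. We write $e_i$ for the canonical basis vectors, $\e=\sum_{i\in N}e_i$ and $\xi=\sum_{i\in F}e_i$. The resource moves from $i$ to $j\ne i$ at rate $b_{ij}\ge0$, so net inflows are given by the matrix $M$ with
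\[
(Mx)_i=\sum_{j\ne i}(b_{ji}x_j-b_{ij}x_i),\qquad \e^\top M=0.
\]
The network need not be strongly connected. The stocks $X$ and extraction rates $c$ obey
\begin{equation}\label{eq:state}
X'=\varphi(\langle\e,X\rangle)X+MX-c,\qquad X(0)=x\in\R^n_+,
\end{equation}
where the growth term is $0$ at $X=0$. An \emph{admissible couple} from $x$ consists of a locally integrable $c\ge0$ and a locally absolutely continuous $X\ge0$ that satisfy \eqref{eq:state} almost everywhere on $[0,\infty)$.

\begin{Hypothesis}
The discount rate is $\rho>0$, and one of the following holds:
\begin{itemize}
\item[(S1)] $\varphi(m)=\Gamma(1-m^{\sigma-1}/K)$, with $\sigma>1$ and $\Gamma,K>0$;
\item[(S2)] $\varphi(m)=m^{\sigma-1}-\delta$, with $0<\sigma<1$ and $\delta>0$;
\item[(S3)] $\varphi(m)=\Gamma(1-(\ln m)/K)$, with $\sigma=1$, $K\neq0$ and $\Gamma/K\ge0$.
\end{itemize}
The utility is $u(c)=c^{1-\sigma}/(1-\sigma)$ if $\sigma\ne1$, and $u(c)=\ln c$ if $\sigma=1$.
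\end{Hypothesis}

Thus $u'(c)=c^{-\sigma}$, and $u(0)=-\infty$ when $\sigma\ge1$. The payoff of a set $S\subseteq F$ of agents is
\[
J_S(c)=\limsup_{T\to\infty}J_S^T(c),\qquad
J^T_S(c)=\int_0^Te^{-\rho t}\sum_{i\in S}u(c_i(t))\,dt\in[-\infty,\infty).
\]
It equals the integral over $[0,\infty)$ whenever that integral exists.

\begin{Remark}\label{rem:par}
DFFF write $\rho\in\R$, but their formulas require $\rho>0$. For instance, under (S2) the candidate extraction tends to a positive constant, so its payoff is infinite if $\rho\le0$. Our sign conditions on $K$ and $\Gamma/K$ express their standing assumption of concave growth. Since their (S3) nominally allows all real $\Gamma$ and $K$, Appendix \ref{app:other} extends both theorems to $-\rho<\Gamma/K<0$, the remaining range in which the extraction coefficients are positive.
\end{Remark}

\subsection{Primitives of the system}
Put $g(m)=m\varphi(m)$ and $g(0)=0$. In all three cases $g$ is continuous and concave on $[0,\infty)$, and
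\begin{equation}\label{eq:pair}
u'(m)g(m)=a-\beta u(m),\qquad g'(m)=\sigma\varphi(m)-\beta\qquad(m>0),
\end{equation}
with $a$ and $\beta$ as in Table \ref{tab}. The first identity is read off the table, and the second follows by differentiating it.

\begin{table}[h]
\caption{}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
framework & $g(m)$ & $a$ & $\beta$\\ \hline\hline
(S1) & $\Gamma m-\frac\Gamma K m^\sigma$ & $-\Gamma/K$ & $\Gamma(\sigma-1)$\\ \hline
(S2) & $m^\sigma-\delta m$ & $1$ & $\delta(1-\sigma)$\\ \hline
(S3) & $\Gamma m-\frac\Gamma K m\ln m$ & $\Gamma$ & $\Gamma/K$
\end{tabular}
\end{table}

Fix $k\in\{1,\dots,f\}$ with $k+f(\sigma-1)>0$. The planner will correspond to $k=f$ and the game to $k=1$. Define
\begin{equation}\label{eq:theta}
\theta=\theta_k=\frac{\rho+\beta}{k+f(\sigma-1)}>0,\qquad
W_k(m)=\theta^{-\sigma}u(m)+B_k\quad(m\ge0),
\end{equation}
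where
\[
B_k=\frac{a\,\theta^{-\sigma}}{\rho}\quad\text{if }\sigma\ne1,\qquad
B_k=\frac{\Gamma-f\theta+k\theta\ln\theta}{\rho\,\theta}\quad\text{if }\sigma=1.
\]

\subsection{Total mass dynamics}
The first lemma describes the mass when every agent extracts at $\theta$ times the total stock. The second is the basic inequality.

\begin{Lemma}[The Reference Path]\label{lem:ref}
For $m_0>0$, the equation
\begin{equation}\label{eq:mu}
\mu'=g(\mu)-f\theta\mu,\qquad\mu(0)=m_0,
\end{equation}
has a unique positive solution on $[0,\infty)$. It satisfies
\[
\lim_{t\to\infty}e^{-\rho t}\mu(t)^{1-\sigma}=0,\qquad
k\int_0^\infty e^{-\rho t}u(\theta\mu(t))\,dt=W_k(m_0),
\]
and the integral converges absolutely.
\end{Lemma}

\begin{Lemma}[The Price Inequality]\label{lem:price}
Let $S\subseteq F$ have $k$ elements. Let $(X,c)$ be an admissible couple from $x$ with $c_j=\theta\langle\e,X\rangle$ for all $j\in F\setminus S$. Then
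\[
J_S(c)\le W_k(\langle\e,x\rangle).
\]
If $x\ne0$ and $\mu$ starts at $m_0=\langle\e,x\rangle$, equality holds exactly when, almost everywhere, $c_i=\theta\mu$ for $i\in S$ and $c_i=0$ for $i\notin F$.
\end{Lemma}

\subsection{The closed-loop equation}
The network matters only in deciding whether this bound is attained. Set
\[
\psi^\theta(x)=\theta\langle\e,x\rangle\,\xi,\qquad Q=M-\theta\,\xi\e^\top+f\theta I.
\]

\begin{Lemma}\label{lem:cle}
Let $x\in\R^n_+\setminus\{0\}$ and $m_0=\langle\e,x\rangle$. With $c=\psi^\theta(X)$, equation \eqref{eq:state} has the unique solution
\[
X^*(t)=\frac{\mu(t)}{m_0}\,e^{tQ}x,
\]
and $\langle\e,X^*\rangle=\mu$. This solution is nonnegative for every such $x$ if
\begin{equation}\label{eq:inflow}
\theta\le b_{ji}\qquad\text{for all }i\in F,\ j\ne i.
\end{equation}
\end{Lemma}

We write $c^*=\psi^\theta(X^*)=\theta\mu\,\xi$, and call $\psi^\theta$ \emph{admissible at $x$} if $X^*(t)\ge0$ for all $t\ge0$. The three lemmas are proved in Appendix \ref{app:lemmas}.

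\section{The Social Planner Problem}\label{sec:planner}

The planner's value $V(x)$ is the supremum of $J_F(c)$ over the admissible couples from $x$. The associated HJB equation is
\begin{equation}\label{eq:hjb}
\rho v(x)=\max_{c\ge0}\sum_{i\in F}\big(u(c_i)-c_i\,\partial_iv(x)\big)
+\big\langle\nabla v(x),\,Mx+\varphi(\langle\e,x\rangle)x\big\rangle.
\end{equation}
A \emph{classical solution} is a function $v\in C^1(\R^n_+\setminus\{0\})$ that satisfies \eqref{eq:hjb} on that set. We say that $v$ \emph{generates} a couple $(X,c)$ if $X$ never equals $0$, $c_i=(\partial_iv(X))^{-1/\sigma}$ for $i\in F$, and $c_i=0$ otherwise. Following DFFF, we consider two conditions at a point $x\ne0$:
\begin{itemize}
\item[(V1)] $\limsup_{t\to\infty}e^{-\rho t}v(X(t))\ge0$ along every admissible couple from $x$ with $J_F(c)>-\infty$;
\item[(V2)] $v$ generates an admissible couple from $x$, and $e^{-\rho t}v(X(t))\to0$ along it.
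\end{itemize}
Put
\[
\theta^*=\theta_f=\frac{\rho+\beta}{\sigma f},\qquad
w(x)=W_f(\langle\e,x\rangle)=(\theta^*)^{-\sigma}u(\langle\e,x\rangle)+B_f.
\]
These constants agree with those in Table 1 of DFFF.

\begin{Theorem}[The Optimal Strategy]\label{thm:planner}
Assume $\rho>0$ and one of (S1)--(S3). Let $x\ne0$ be a point at which $\psi^{\theta^*}$ is admissible. Then:
\begin{itemize}
\item[$(i)$] the control $c^*$ produced by $\psi^{\theta^*}$ is the only optimal control from $x$, up to null sets;
\item[$(ii)$] $V(x)=w(x)$;
\item[$(iii)$] $w$ is a classical solution of \eqref{eq:hjb} satisfying (V1) and (V2) at $x$, and every such solution $v$ has $v(x)=V(x)$. Under (S2), both conditions hold for every classical solution that is continuous on $\R^n_+$ and generates an admissible couple from $x$.
\end{itemize}
In particular, if $\psi^{\theta^*}$ is admissible at every $x\ne0$, as it is under \eqref{eq:inflow}, then $V$ is the unique classical solution that satisfies (V1) and (V2) at every $x\neq0$.
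\end{Theorem}

The proof is in Appendix \ref{app:thms}. It does not need the mass to have a positive limit, so it includes the case of (S1) with $\Gamma\le f\theta^*$, where the stock tends to zero.

\begin{Remark}\label{rem:hjb}
Under (S1) and (S3), part $(iii)$ is the uniqueness statement of DFFF, whose condition (V2) presupposes that the generated admissible couple exists. Under (S2), their Theorem 3 asserts uniqueness among \emph{all} classical solutions continuous on $\R^n_+$. Its proof uses the admissibility of the generated couple without assuming it. The next result shows that the assertion is false as printed, and that existence of this couple cannot be dropped in any framework. \citet[Proposition 2]{Hos22} finds the same phenomenon in a one-sector growth model.
\end{Remark}

\begin{Proposition}\label{prop:non}
Under each of (S1)--(S3), with $\rho>0$, equation \eqref{eq:hjb} has infinitely many classical solutions that belong to $C^1(\R^n_+)$, satisfy (V1) at every $x\ne0$, and generate no admissible couple.
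\end{Proposition}

\section{Strategic interaction}\label{sec:game}

Each agent $i\in F$ now maximizes $J_{\{i\}}$. As in DFFF, the strategy set $\mathbb A_i$ consists of the Lipschitz maps $\psi_i:\R^n_+\to[0,\infty)$ such that $\psi_i(x)\le(Mx)_i$ whenever $x_i=0$. For $i\notin F$ it contains only the zero map. Let $\mathbb A=\prod_i\mathbb A_i$.

\begin{Definition}
A profile $\psi\in\mathbb A$ is a \emph{Markovian Perfect Equilibrium} if, from every $x\in\R^n_+\setminus\{0\}$ and for every $i\in F$, the couple produced by $\psi$ maximizes $J_{\{i\}}$ among the admissible couples with $c_j=\psi_j(X)$ for all $j\ne i$.
\end{Definition}

The deviations allowed here include all those in $\mathbb A_i$. The point $x=0$, where $\varphi$ is undefined, is treated in Remark \ref{rem:origin}.

\subsection{The symmetric Markovian equilibrium}
Put
\[
\hat\theta=\theta_1=\frac{\rho+\beta}{1+f(\sigma-1)}.
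\]
This number is positive under (S1) and (S3). Under (S2) it is positive when $f<1/(1-\sigma)$.

\begin{Theorem}[The Equilibrium Strategy]\label{thm:game}
Assume $\rho>0$, one of (S1)--(S3), $\hat\theta>0$, and $\hat\theta\le b_{ji}$ for all $i\in F$ and $j\ne i$. Then:
\begin{itemize}
\item[$(i)$] $\psi^{\hat\theta}\in\mathbb A$;
\item[$(ii)$] $\psi^{\hat\theta}$ is a Markovian Perfect Equilibrium, and each player's optimal control against it is unique up to null sets;
\item[$(iii)$] from $x\ne0$, each player obtains $W_1(\langle\e,x\rangle)=\hat\theta^{-\sigma}u(\langle\e,x\rangle)+B_1$.
\end{itemize}
\end{Theorem}

The proof is in Appendix \ref{app:thms}.

\begin{Remark}\label{rem:game}
DFFF print the bound on $\hat\theta$ with $b_{ij}$ in place of $b_{ji}$. Their proof uses the inflow rates $b_{ji}$, and these are the right ones: testing the definition of $\mathbb A_i$ at $x=e_j$ shows that $\hat\theta\le b_{ji}$ is necessary for $(i)$. Also, the last entry of their Table 2 has $\Gamma K$ where their computation, like ours, gives $\Gamma$.
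\end{Remark}

\section{Conclusions}\label{sec:concl}

The planner's optimum and the symmetric equilibrium are the cases $k=f$ and $k=1$ of one inequality for the total mass. The pairing of growth and utility supplies an explicit price, and concavity shows that this price supports the candidate path. The bound uses nothing about migration except that it conserves mass. The rates $b_{ij}$ enter only when one asks whether the candidate keeps every local stock nonnegative.

\appendix

\section{Technical Proofs}

\subsection{Proofs for Section \ref{sec:model}}\label{app:lemmas}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:ref}}]
Put $z=u(\mu)$, so that $\mu^{1-\sigma}$ equals $(1-\sigma)z$ if $\sigma\ne1$, and $1$ if $\sigma=1$. By \eqref{eq:pair} and \eqref{eq:theta}, equation \eqref{eq:mu} becomes
\[
z'=a-\beta z-f\theta\mu^{1-\sigma}=\tilde a+(\rho-k\theta)z,
\]
where $\tilde a=a$ if $\sigma\ne1$ and $\tilde a=\Gamma-f\theta$ if $\sigma=1$. This linear equation has the unique solution given by
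\begin{equation}\label{eq:z}
e^{-\rho t}z(t)=e^{-k\theta t}u(m_0)+\tilde a\int_0^te^{-k\theta(t-s)}e^{-\rho s}\,ds.
\end{equation}
If $\sigma\ne1$, both $u(m_0)$ and $\tilde a$ have the sign of $1-\sigma$, and hence so does $z$. In every case, then, $z$ stays in $u((0,\infty))$, and $\mu=u^{-1}(z)$ is defined and positive for all $t$.

The right side of \eqref{eq:z} decays exponentially, which gives the stated limit. Its integral over $[0,\infty)$ is $(u(m_0)+\tilde a/\rho)/(k\theta)$. This gives the value $W_k(m_0)$, because $u(\theta\mu)$ equals $\theta^{1-\sigma}z$ if $\sigma\ne1$, and $z+\ln\theta$ if $\sigma=1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:price}}]
We may assume $J_S(c)>-\infty$, so every $J^T_S(c)$ is finite. Put $m=\langle\e,X\rangle\ge0$, $r=\sum_{i\notin F}c_i\ge0$ and $G(y)=g(y)-(f-k)\theta y$. Let $\mu$ start at any $m_0>0$ with $m_0\ge m(0)$. Summing the components of \eqref{eq:state}, and rewriting \eqref{eq:mu}, we get
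\begin{equation}\label{eq:mass}
m'=G(m)-\sum_{i\in S}c_i-r,\qquad \mu'=G(\mu)-k\theta\mu.
\end{equation}
By \eqref{eq:pair} and \eqref{eq:theta}, the price $p=e^{-\rho t}u'(\theta\mu)=e^{-\rho t}(\theta\mu)^{-\sigma}$ satisfies
\[
p'/p=-\rho-\sigma\varphi(\mu)+\sigma f\theta=-g'(\mu)+(f-k)\theta=-G'(\mu).
\]
Since the concave functions $G$ and $u$ lie below their tangent lines,
\begin{align*}
\big[p(\mu-m)\big]'
&=p\big[G(\mu)+G'(\mu)(m-\mu)-G(m)\big]+pr+p\sum_{i\in S}(c_i-\theta\mu)\\
&\ge e^{-\rho t}\sum_{i\in S}\big(u(c_i)-u(\theta\mu)\big).
\end{align*}
Let $\ell\ge0$ be the gap in this inequality. Integrating, and using $m(T)\ge0$ and $m(0)\le m_0$, we obtain
\[
J^T_S(c)+\int_0^T\ell\,dt\le k\int_0^Te^{-\rho t}u(\theta\mu)\,dt+p(T)\mu(T).
\]
By Lemma \ref{lem:ref}, the right side tends to $W_k(m_0)$. Hence
\[
J_S(c)+\int_0^\infty\ell\,dt\le W_k(m_0).
\]
The bound follows by taking $m_0=m(0)$ if $x\ne0$, and by letting $m_0\downarrow0$ if $x=0$.

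For $x\neq0$, equality forces $\ell=0$ almost everywhere. Then $r=0$ and, as $u$ is strictly concave, $c_i=\theta\mu$ for $i\in S$. The converse is Lemma \ref{lem:ref}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:cle}}]
Since $\e^\top Q=0$, we have $\langle\e,X^*\rangle=\mu$. Therefore
\[
(X^*)'=(\varphi(\mu)-f\theta)X^*+QX^*=\varphi(\mu)X^*+MX^*-\psi^\theta(X^*).
\]
The solution is unique because it stays in the half-space $\langle\e,x\rangle>0$, where the vector field is smooth. For $j\ne i$, the entry $Q_{ij}$ is $b_{ji}-\theta$ if $i\in F$ and $b_{ji}$ otherwise. Under \eqref{eq:inflow}, the matrix $Q+\lambda I$ thus has nonnegative entries for large $\lambda$, and so does $e^{tQ}=e^{-\lambda t}e^{t(Q+\lambda I)}$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:planner} and \ref{thm:game}}\label{app:thms}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:planner}}]
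Parts $(i)$ and $(ii)$ are Lemma \ref{lem:price} with $S=F$, since $(X^*,c^*)$ is admissible and $c^*=\theta^*\mu\,\xi$.

For $(iii)$, write $\theta=\theta^*$. Lemma \ref{lem:ref}, restarted at time $t$, gives
\begin{equation}\label{eq:tail}
e^{-\rho t}W_f(\mu(t))=f\int_t^\infty e^{-\rho s}u(\theta\mu(s))\,ds.
\end{equation}
Differentiating at $t=0$, with an arbitrary initial mass $m>0$, yields
\[
\rho W_f(m)=fu(\theta m)+W_f'(m)\big(g(m)-f\theta m\big).
\]
This is \eqref{eq:hjb} for $w$. Indeed $\nabla w=u'(\theta m)\e$ at any point of mass $m$, so the migration term vanishes and the maximizer is $c_i=\theta m$. It follows that $w$ generates $(X^*,c^*)$, and \eqref{eq:tail} gives (V2).

Next take an admissible couple with $J_F(c)>-\infty$. Lemma \ref{lem:price}, restarted at time $T$, gives
\[
e^{-\rho T}w(X(T))\ge J_F(c)-J_F^T(c).
\]
The right side has lower limit $0$, which proves (V1).

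Now let $v$ be any classical solution. Along an admissible couple from $x$ that avoids the origin and has $c_i=0$ for $i\notin F$, equation \eqref{eq:hjb} gives $(e^{-\rho t}v(X))'\le-e^{-\rho t}\sum_{i\in F}u(c_i)$. Hence
\[
v(x)\ge J^T_F(c)+e^{-\rho T}v(X(T)),
\]
with equality if $v$ generates the couple. Applied to $(X^*,c^*)$, this and (V1) give $v(x)\ge V(x)$. Applied to the couple in (V2), it gives $v(x)=J_F(c)\le V(x)$.

Finally, under (S2) admissible trajectories are bounded, because $m'\le g(m)<0$ for large $m$. So $e^{-\rho t}v(X(t))\to0$ along all of them when $v$ is continuous on $\R^n_+$, as $w$ is in this case.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:game}}]
The map $\psi^{\hat\theta}$ is linear. If $i\in F$, $x\ge0$ and $x_i=0$, then
\[
(Mx)_i=\sum_{j\ne i}b_{ji}x_j\ge\hat\theta\langle\e,x\rangle,
\]
which proves $(i)$. By Lemma \ref{lem:cle}, the couple $(X^*,c^*)$ is admissible from every $x\ne0$, and $c^*=\hat\theta\mu\,\xi$. Parts $(ii)$ and $(iii)$ are now Lemma \ref{lem:price} with $S=\{i\}$.
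\end{proof}

\subsection{Other Proofs}\label{app:other}
Nothing in this subsection is used in the proofs above.

\begin{Remark}[The empty initial stock]\label{rem:origin}
Lemma \ref{lem:price} also holds at $x=0$. Under (S1) and (S3) its bound is $-\infty$, so the equilibrium property and the payoff formula hold there trivially. Under (S2), the closed-loop equation has several solutions from $0$, and one must be selected. Formula \eqref{eq:z} with $m_0=0$ gives a path $\mu$ that is positive for $t>0$ and has payoff $W_1(0)$. With the selection $X^*=\mu\,e^{tQ}e_1$, the equilibrium property and the payoff formula again hold at $x=0$.
\end{Remark}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:non}}]
The function $g$ is bounded above. Choose $c_0>0$ with $fc_0>\sup g$, and set
\[
\Phi(m,c)=fu(c)+u'(c)\big(g(m)-fc\big),\qquad m\ge0,\ c\ge c_0.
\]
Then $\Phi(m,c)<fu(c)$ and $\partial_c\Phi=u''(c)(g(m)-fc)>0$. As $c\to\infty$, $\Phi$ tends to $fu(\infty)$, which is $+\infty$ if $\sigma\le1$ and $0$ if $\sigma>1$. So for each $y$ in the interval $Y=(fu(c_0),fu(\infty))$, the equation $\Phi(m,c)=y$ has a unique root $C(m,y)>c_0$, continuous in $(m,y)$.

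By Peano's theorem, for each initial value with $\rho h(0)\in Y$ there is a noncontinuable solution of
\[
h'(m)=u'\big(C(m,\rho h(m))\big).
\]
It satisfies $0<h'<u'(c_0)$, so it exists on $[0,\infty)$ if $\sigma\le1$. The same holds if $\sigma>1$, because then $\rho|h|>f|u(C)|\ge fc_0h'/(\sigma-1)$, which prevents $h$ from reaching $0$ at a finite $m$.

The function $v(x)=h(\langle\e,x\rangle)$ belongs to $C^1(\R^n_+)$, and $\rho h=\Phi(m,C)$ is exactly \eqref{eq:hjb}. It is bounded below, so it satisfies (V1). A couple generated by $v$ has $m'\le\sup g-fc_0<0$, so it cannot remain nonnegative. Different values of $h(0)$ give different solutions.
\end{proof}

\begin{proof}[\textbf{Proof of the extension in Remark \ref{rem:par}}]
Let $\sigma=1$ and $-\rho<\beta<0$. Concavity of $g$ entered the proofs of the theorems only through Lemma \ref{lem:price}, so it suffices to prove that lemma. Now $g<0$ near $0$. If $m$ ever vanishes, it therefore stays at $0$, and $J_S(c)=-\infty$. We may thus assume that $m>0$ and $J_S(c)>-\infty$, and take $\mu(0)=m(0)$.

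Put $d=\ln(m/\mu)$, $q_i=c_i/(\theta m)$ and $q_0=r/(\theta m)$. By \eqref{eq:mass},
\[
d'=-\beta d-\theta\Big(q_0+\sum_{i\in S}(q_i-1)\Big),\qquad d(0)=0.
\]
Multiply by $e^{-\rho t}\lambda/\theta$, where $\lambda(t)=1-e^{-k\theta(T-t)}$, and integrate by parts. Since $\rho+\beta=k\theta$,
\[
k\int_0^Te^{-\rho t}d(t)\,dt=-\int_0^Te^{-\rho t}\lambda\Big(q_0+\sum_{i\in S}(q_i-1)\Big)dt.
\]
We have $\ln c_i=\ln(\theta\mu)+d+\ln q_i$. With $L(s)=s-1-\ln s\ge0$, it follows that
\[
J^T_S(c)=\int_0^Te^{-\rho t}\Big(k\ln(\theta\mu)+kL(\lambda)-\lambda q_0-\sum_{i\in S}L(\lambda q_i)\Big)dt.
\]
The function $s\mapsto L(1-e^{-k\theta s})$ is integrable on $(0,\infty)$. Substituting $s=T-t$, dominated convergence shows that the contribution of $L(\lambda)$ vanishes as $T\to\infty$. Lemma \ref{lem:ref} and Fatou's lemma now give
\[
J_S(c)\le W_k(m(0))-\int_0^\infty e^{-\rho t}\Big(q_0+\sum_{i\in S}L(q_i)\Big)dt.
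\]
If $J_S(c)=W_k(m(0))$, then $q_0=0$ and $q_i=1$ almost everywhere. Hence $d=0$ and $c_i=\theta\mu$ for $i\in S$. The converse is again Lemma \ref{lem:ref}.
\end{proof}

\end{document}
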